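# Minimal Inequalities for Mixed Integer Programs with Real Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the minimal inequalities of a consistent mixed integer program in finitely many variables, in terms of its subadditive value function, assuming neither boundedness nor rationality. Each column satisfies either Jeroslow's symmetry condition or a second condition, which comes from directions of recession of zero cost. Symmetry alone characterizes minimality when there are at most three rows, or at most three continuous variables, or at most three integer variables. It fails for a facet-defining Gomory cut in a program with four of each.

**Key Words**

1. Mixed integer programming.
2. Minimal inequalities.
3. Subadditivity.
4. Diophantine approximation.

---

This paper determines the minimal inequalities of every consistent mixed integer program with finitely many variables and arbitrary real data (Theorem 5). It also finds the exact sizes up to which the classical symmetry condition suffices (Corollary 7 and Example 8). That condition comes from the group problem [7]. Jeroslow [8, Theorem 9] showed that it characterizes minimality for bounded programs in finitely many variables, and Blair [5] replaced boundedness by rationality. Both characterizations are cases of Corollary 7.

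Section 1 prepares the ground. Its main point is that the nearly tight solutions of a valid inequality lie in finitely many polyhedra, on which one may argue as in linear programming. Section 2 contains the characterization, together with a version in terms of supporting hyperplanes. Section 3 shows when the second condition on the columns can be dispensed with, and gives examples showing that the results are sharp.

We assume finitely many variables throughout. Thus we do not generalize [8, Theorem 8], which allows infinitely many bounded variables. Example 10 shows that our characterization is false for infinite index sets.

## Section 1: The Value Function and Nearly Tight Solutions

Let $A$ and $B$ be disjoint finite sets, indexing the integer and the continuous variables, with $N=A\cup B\ne\emptyset$. Columns $m_j\in\mathbb R^p$ are given for $j\in N$, and $Mx=\sum_j x_jm_j$. For $D\subseteq N$, the subscript $D$ on a vector or a set denotes projection to $\mathbb R^D$. Put

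$$\Lambda=\mathbb Z^A\times\mathbb R^B,\qquad S(v)=\{x\in\Lambda \mid x\ge0,\ Mx=v\}.$$

We fix $d$ with $S=S(d)\neq\emptyset$, and an inequality

$$\pi x\ge\pi_0 \tag{1}$$

which has real coefficients and is valid for $S$. We write $f(x)=\pi x-\pi_0$. The inequality is *minimal* if no other valid inequality $\pi'x\ge\pi_0'$ has $\pi'\le\pi$ and $\pi_0'\ge\pi_0$. (In [8], variables that vanish on all of $S$ receive the coefficient $-\infty$. Such variables can be deleted beforehand.)

The value function is

$$G(v)=\inf\{\pi x\mid x\in S(v)\},$$

with $\inf\emptyset=+\infty$. It is subadditive on $\{v\mid S(v)\ne\emptyset\}$, since solutions can be added.

A *step* for $j$ is a positive integer if $j\in A$, and a positive real if $j\in B$. We name two properties of a column.

- The column $j$ is **symmetric** if
$$G(\delta m_j)=\delta\pi_j\quad\text{and}\quad G(\delta m_j)+G(d-\delta m_j)=G(d)$$
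for $\delta=1$ when $j\in A$, and for all sufficiently small $\delta>0$ when $j\in B$.
- The column $j$ is **receding** if $G(\delta m_j)=\delta\pi_j$ for every step $\delta$, and $G(\delta m_j)+G(d-\delta m_j)$ has the same finite value for all sufficiently large steps $\delta$.

In these terms, [8, Theorem 9] shows that for bounded $S$, (1) is minimal exactly when $G(d)=\pi_0$ and all columns are symmetric.

Following the proof in [8], we use the function

$$H_j(\delta)=\inf\{f(x)\mid x\in S,\ x_j\ge\delta\}=\delta\pi_j+G(d-\delta m_j)-\pi_0 , \tag{2}$$

defined for steps $\delta$. It is nonnegative and nondecreasing.

**Lemma 1:** Suppose $G(d)=\pi_0$. Then $j$ is symmetric if and only if $H_j$ vanishes at some step. It is receding if and only if $H_j$ is finite and constant for all large steps.

*Proof:* Both "only if" statements follow from (2). Whenever $H_j(\delta)$ is finite, subadditivity and (2) give

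$$\delta\pi_j-H_j(\delta)\le G(\delta m_j)\le\delta\pi_j .$$

If $H_j$ vanishes at a step, it vanishes at all smaller ones, and symmetry follows.

If $H_j\le\gamma$ at all steps, then $kG(\delta m_j)\ge G(k\delta m_j)\ge k\delta\pi_j-\gamma$ for every positive integer $k$. Hence $G(\delta m_j)=\delta\pi_j$, and (2) completes the proof. Q.E.D.

A subspace of $\mathbb R^A$ is *rational* if it is spanned by integer vectors. We write $\langle X\rangle$ for the smallest rational subspace containing $X\subseteq\mathbb R^A$. Distances are taken in the maximum norm.

The next lemma is Kronecker's approximation theorem, adapted to sign constraints. Approximation of this kind is an established tool for irrational integer programs [3], [6], [10]. In particular, Lemma 3(a) below is a variant of the half-line lemma of [3] and [10].

**Lemma 2:** Let $C\subseteq\mathbb R^N_+$ be a convex cone containing $0$, and let $V\subseteq\ker M$ be a subspace with $C\subseteq V$ and $V_A=\langle C_A\rangle$. Let $F\subseteq\{x\mid Mx=d\}$ be a translate of $V$ which meets $\Lambda$. Suppose that some $z\ge0$ in $F$ has $z_b>0$ for every $b\in B$ such that $x_b$ is not constant on $F$.

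Then for every $y\ge0$ in $F$ and every $\varepsilon>0$, there are $x\in S$ and $\rho\in C$ with $\|x-y-\rho\|<\varepsilon$.

*Proof:* We first show that $(V\cap\Lambda)-C$ is dense in $V$. Put $L=V_A$. Projection identifies $V/(V\cap\Lambda)$ with the torus $L/(L\cap\mathbb Z^A)$. The closure of the image of $-C$ is a closed subsemigroup of a compact group, hence a subgroup.

If this subgroup were proper, a nontrivial character would be trivial on it. There would then be a nonzero linear form $\xi$ on $L$ with integer values on $L\cap\mathbb Z^A$ and on $C_A$. Since $C_A$ is a cone, $\xi$ would vanish on it. So $\ker\xi$ would be a rational proper subspace of $L$ containing $C_A$, which is impossible.

Now move $y$ toward $z$, by less than $\varepsilon/2$, to a point $y'\ge0$ of $F$ with $y_b'>0$ for every nonconstant coordinate $b\in B$. Take $\eta>0$ less than $1$, than $\varepsilon/2$, and than all these $y_b'$. By density, there are $x\in F\cap\Lambda$ and $\rho\in C$ with $\|x-y'-\rho\|<\eta$.

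The integer coordinates of $x$ exceed $-1$, so they are nonnegative. The nonconstant continuous coordinates are positive, and the constant ones agree with those of $y$. Hence $x\in S$. Q.E.D.

Call a point $y\ge0$ *accessible* if, for every $\varepsilon>0$, some $x\in S$ has

$$|f(x)-f(y)|<\varepsilon\quad\text{and}\quad x_j>y_j-\varepsilon\ \text{ for all } j\in N.$$

If $\pi$ vanishes on $C$ in Lemma 2, then every nonnegative point of $F$ is accessible.

An accessible point $y$ has $f(y)\ge0$, and $H_j(\delta)\le f(y)$ for all steps $\delta<y_j$. If $j\in A$ and $y_j>0$, then also $H_j(1)\le f(y)$. By Lemma 1, therefore,

$$y\text{ accessible},\quad f(y)=0,\quad y_j>0\quad\Longrightarrow\quad j\text{ is symmetric.} \tag{3}$$

We next sort the solutions by their continuous supports. For $K\subseteq B$, let $S_K$ consist of the $x\in S$ with $\{b\in B\mid x_b>0\}=K$. **Only sets $K$ with $S_K\ne\emptyset$ are considered from now on.** Define

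$$W_K=\operatorname{span}\{g\in\Lambda\mid Mg=0,\ g_{B\setminus K}=0\},$$

$$C_K=W_K\cap\mathbb R_+^N,\qquad R_K=\{\rho\in C_K\mid\pi\rho=0\},$$

$$V_K=\{v\in W_K\mid v_A\in\langle (R_K)_A\rangle\}.$$

Two points of $S_K$ differ by a vector of $W_K$. The space $(W_K)_A$ is rational, so $(V_K)_A=\langle(R_K)_A\rangle$.

For $x\in S_K$, the polyhedron

$$T(x)=(x+V_K)\cap\mathbb R^N_+$$

is called a *sheet*. Finally, put

$$R=\sum_K R_K,\qquad J=\{j\in N\mid \rho_j>0\text{ for some }\rho\in R\}.$$

**Lemma 3:**

(a) If $x\in S_K$ and $\rho\in C_K$, there are points of $S$ within distance $1$ of $x+\lambda\rho$ for arbitrarily large $\lambda$. In particular, $\pi\rho\ge0$.

(b) Every point of a sheet is accessible.

(c) There is $\kappa>0$ such that, for every $K$, each $x\in S_K$ is within distance $\kappa(1+f(x))$ of $R_K$.

(d) Finitely many sheets cover $\{x\in S\mid f(x)\le1\}$.

*Proof:* For (a), apply Lemma 2 to the cone $\mathbb R_+\rho$ and the subspace $V=\{v\in W_K\mid v_A\in\langle\rho_A\rangle\}$. Take $F=x+V$, $z=x$, and $y=x+\lambda_0\rho$ with $\lambda_0$ large. The validity of (1) then gives $\pi\rho\ge0$.

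For (b), apply Lemma 2 to $R_K$ and $V_K$, with $F=x+V_K$ and $z=x$.

For (c), fix $x^0\in S_K$. The polyhedron $(x^0+W_K)\cap\mathbb R_+^N$ contains $S_K$ and is the sum of a polytope and $C_K$. Write $x=u+\sum_i\lambda_i\rho^i$, where $u$ is in the polytope, $\lambda_i\ge0$, and the $\rho^i$ are finitely many generators of $C_K$. Then

$$f(x)=f(u)+\sum_i\lambda_i\,\pi\rho^i ,$$

and all $\pi\rho^i\ge0$ by (a). So the $\lambda_i$ with $\pi\rho^i>0$ are bounded by a constant times $1+f(x)$. The other terms $\lambda_i\rho^i$ lie in $R_K$. There are finitely many $K$, and (c) follows.

For (d), let $L_K=\langle(R_K)_A\rangle$. By (c), the points $x\in S_K$ with $f(x)\le1$ have $x_A$ within a bounded distance of $L_K$. Since $L_K$ is rational, the image of $\mathbb Z^A$ in $\mathbb R^A/L_K$ is discrete. These $x_A$ therefore fall into finitely many classes modulo $L_K$. Two points of $S_K$ in the same class differ by a vector of $V_K$, and so have the same sheet. Q.E.D.

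**Lemma 4:** If (1) is minimal, then some sheet contains a zero of $f$. Moreover, for each $j\notin J$, some sheet contains a zero $y$ of $f$ with $y_j>0$.

*Proof:* Take the finitely many sheets of Lemma 3(d). By Lemma 3(b), $f\ge0$ on each of them. Minimality gives $\inf_S f=0$. So $f$ has infimum $0$ on one of these polyhedra, where the infimum is attained.

Let $j\notin J$, and suppose that $y_j=0$ at all zeros of $f$ in these sheets. Consider one of them, $T(x)$ with $x\in S_K$. Each vertex $y$ has $f(y)>0$ or $f(y)=y_j=0$. Each extreme direction $\rho$ lies in $C_K$, so either $\pi\rho>0$, or $\rho\in R_K$ and $\pi\rho=\rho_j=0$.

Hence there is $\varepsilon>0$ with $f(y)\ge\varepsilon y_j$ throughout all these sheets. For the remaining points $x\in S$ we have $f(x)>1$, and Lemma 3(c) gives

$$x_j\le\kappa(1+f(x))\le2\kappa f(x).$$

So $\pi_j$ can be lowered by $\min\{\varepsilon,1/(2\kappa)\}$, contrary to minimality. Q.E.D.

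## Section 2: Minimal Inequalities for Real Data

**Theorem 5:** Let $A\cup B$ be finite, let the columns and $d$ be arbitrary real vectors with $S\neq\emptyset$, and let (1) be valid. The following are equivalent.

1) The inequality (1) is minimal.

2) $G(d)=\pi_0$, and every column is symmetric or receding.

3) $G(d)=\pi_0$, and every column outside $J$ is symmetric.

4) For some $\varepsilon>0$,
$$\inf\{\pi x\mid x\in\operatorname{conv}S,\ x_j\ge\varepsilon\text{ for all }j\in N\}=\pi_0 .$$

Moreover, when $G(d)=\pi_0$, the receding columns are exactly those in $J$.

*Proof:* We begin with the last assertion. If $j\notin J$, Lemma 3(c) gives $H_j(\delta)\ge\delta/\kappa-1$, so $j$ is not receding.

Let $j\in J$. Let $S'$ be the union of those $S_K$ for which $R_K$ contains a vector $\rho$ with $\rho_j>0$, and put $\gamma=\inf_{S'}f$. For $x\in S'$ and a corresponding $\rho$, all points $x+\lambda\rho$ with $\lambda\ge0$ lie in $T(x)$. They are accessible and have the value $f(x)$. Hence $H_j(\delta)\le\gamma$ for every step $\delta$.

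For $x\in S\setminus S'$, Lemma 3(c) gives $x_j\le\kappa(1+f(x))$. So $H_j(\delta)=\gamma$ for all steps $\delta\ge\kappa(1+\gamma)$, and $j$ is receding by Lemma 1. This also proves that 2) and 3) are equivalent.

Assume 1). Then $G(d)=\pi_0$, since otherwise $\pi_0$ could be raised. Lemma 4, Lemma 3(b) and (3) now give 3).

Assume 2). We claim that each $j$ has a number $\delta_j>0$ with the following property: for every $\eta>0$, some $u^j\in\operatorname{conv}S$ has $u^j_j\ge\delta_j$ and $f(u^j)<\eta$.

If $j$ is symmetric, take a step $\delta_j$ at which $H_j$ vanishes. If $j$ is receding, take $\delta_j=1$, and let $\gamma'$ exceed the supremum of $H_j$. Choose an integer $k>2\gamma'/\eta$, a point $x\in S$ with $x_j\ge k$ and $f(x)<\gamma'$, and a point $x^0\in S$ with $f(x^0)<\eta/2$. Then $u^j=(1-1/k)x^0+x/k$ is as claimed.

The average of the $u^j$ has $f<\eta$, and all its coordinates are at least $\varepsilon=\min_j\delta_j/|N|$. Since $\varepsilon$ does not depend on $\eta$, this proves 4).

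Assume 4), and let $\pi'x\ge\pi_0'$ be valid, with $\pi'\le\pi$ and $\pi_0'\ge\pi_0$. Every $x$ admitted in 4) satisfies

$$0\le\pi'x-\pi_0'\le f(x)-\varepsilon\sum_j(\pi_j-\pi'_j)-(\pi_0'-\pi_0).$$

Letting $f(x)$ tend to $0$ gives $\pi'=\pi$ and $\pi_0'=\pi_0$. So 1) holds. Q.E.D.

For bounded $S$, the set $\operatorname{conv}S$ is compact. Condition 4) then says that (1) supports it at a positive point, which is [8, Corollary 10].

It is useful to compare Theorem 5 with the results for infinite models, in which every vector is available as a column. For such a model, Bachem, Johnson and Schrader [1] obtained symmetry under continuity assumptions. Yıldız and Cornuéjols [12] characterized minimal cut-generating functions by a *generalized symmetry condition*; see also [11]. For an integer column, that condition corresponds to

$$\inf_{k\ge1}H_j(k)/k=0 . \tag{4}$$

Condition (4) expresses that $\pi_j$ cannot be lowered, and it permits any sublinear growth of $H_j$. Theorem 5 shows that, with finitely many variables, $H_j$ must vanish at a step or be eventually constant. The polyhedral cone $R$ identifies the columns of the second kind.

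Bachem and Schrader [2] approach the relaxation of boundedness and rationality through subadditive duality. Kılınç-Karzan [9] gives necessary conditions and sufficient conditions for minimality in a general conic setting. The effect of irrational data on corner polyhedra is studied in [4]. We know [1], [2] and [5] only at second hand, and no proof here depends on them.

## Section 3: The Range of the Symmetry Condition

A column may be both symmetric and receding. We now show that a minimal inequality can have a nonsymmetric column only in restricted circumstances. Put

$$E=\operatorname{span}\{m_b\mid b\in B\},\qquad E_0=\bigcap_{x\in S}\operatorname{span}\{m_b\mid b\in B,\ x_b>0\},$$

and let $q=\dim E$. The number $q-\dim E_0$ measures the degeneracy of the right-hand side $d$.

**Theorem 6:** Under the hypotheses of Theorem 5, suppose that (1) is minimal and that some column is not symmetric. Then:

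(i) the span of $R_A$ is not rational;

(ii) $q-\dim E_0\ge4$;

(iii) the affine hull of $S_A$ has dimension at least $4$.

*Proof:* Let $c$ be a nonsymmetric column. By Theorem 5, $c\in J$. Fix $\rho^*\in R$ with support $J$, and put

$$Z=B\setminus J,\qquad L=\langle R_A\rangle,\qquad V=\{v\in\ker M\mid v_A\in L\}.$$

The space $L$ is the sum of the spaces $\langle(R_K)_A\rangle$. Hence $V$ contains every $V_K$, and $V_A=L$.

By a *flat* we mean a translate of $V$ which lies in $\{x\mid Mx=d\}$ and meets $\Lambda$. A *contact point* is a point $y\ge0$ of a flat with $f(y)=0$. For a flat $F$ containing a contact point, put

$$Z(F)=\{b\in Z\mid x_b=0\text{ for all }x\in F\text{ with }x_Z\ge0\},$$

$$V(F)=\{v\in V\mid v_{Z(F)}=0\}.$$

Note that $R\subseteq V(F)$.

*Step 1: For each such flat, $V(F)_A\ne L$.*

Suppose that $V(F)_A=L$, and let $y\in F$ be a contact point. The set $F'=y+V(F)$ has the same projection to $\mathbb R^A$ as $F$, so it meets $\Lambda$.

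By averaging, there is $z\in F$ which is zero on $Z(F)$ and positive on $Z\setminus Z(F)$. After adding a large multiple of $\rho^*$, it is also positive on $J$. For $a\in A\setminus J$, the coordinate $a$ vanishes on $R_A$, hence on $L$, and so $z_a=y_a\ge0$.

Thus $z$ is a nonnegative point of $F'$, positive on $B\setminus Z(F)$, while the coordinates in $Z(F)$ are constant on $F'$. Lemma 2, applied to $R$ and $V(F)$, shows that $y+\rho^*$ is accessible. By (3), $c$ is symmetric, a contradiction.

Two consequences follow. First, $Z(F)\ne\emptyset$. Second, $V(F)_A$ is not rational, since it is a proper subspace of $L$ containing $R_A$.

Let $\mathcal F$ be the family of flats which contain both a contact point and a point of $S$. Each sheet $T(x)$ lies in the flat $x+V$. By Lemma 4, $\mathcal F$ is nonempty, and each $b\in Z$ is positive at a contact point in some member of $\mathcal F$. Therefore

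$$\bigcap_{F\in\mathcal F}Z(F)=\emptyset . \tag{5}$$

In particular, $\mathcal F$ has at least two members.

If the span of $R_A$ were rational, it would equal $L$. But it is contained in $V(F)_A$ for $F\in\mathcal F$, so this would contradict Step 1. This proves (i).

*Step 2: Proof of (ii).*

Let $Y=\{(\lambda\cdot m_b)_{b\in B}\mid\lambda\in E\}$. Its orthogonal complement in $\mathbb R^B$ is $Y^\perp=\{w\mid\sum_b w_bm_b=0\}$, and $(0,w)\in V$ for all $w\in Y^\perp$.

Let $Y_0$ be the orthogonal complement of $V_B$ in $\mathbb R^B$, so that $Y_0\subseteq Y$. For $F\in\mathcal F$, let $Y(F)$ consist of the vectors of $Y$ supported in $Z(F)$. We need two facts.

(α) *$Y_0$ contains a nonnegative vector with support exactly $Z(F)$.*

For $b\in Z(F)$, the maximum of $x_b$ over $\{x\in F\mid x_Z\ge0\}$ is zero. By linear programming duality, there is $\mu\in\mathbb R^Z_+$ such that $x_b+\mu\cdot x_Z=0$ identically on $F$. Summing over $b\in Z(F)$ gives a vector $u\ge0$, supported in $Z$ and positive on $Z(F)$, with $u\cdot x_B=0$ on $F$. Hence $u\in Y_0$. Every coordinate in the support of $u$ vanishes on $\{x\in F\mid x_Z\ge0\}$, so this support is $Z(F)$.

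(β) *$Y(F)$ is not contained in $Y_0$.*

Put $D=Z(F)$. Within $\mathbb R^D$, the space $Y(F)$ is the orthogonal complement of $(Y^\perp)_D$. If $Y(F)\subseteq Y_0$, then for every $v\in V$ there is $w\in Y^\perp$ with $w_D=v_D$. The vector $v-(0,w)$ lies in $V(F)$ and has the same $A$-part as $v$. So $V(F)_A=L$, contrary to Step 1.

By (α) and (β), each $Y(F)$ has dimension at least $2$. We claim that

$$Y^*=\sum_{F\in\mathcal F}Y(F)$$

has dimension at least $4$.

Suppose not. By (β), $\dim(Y^*\cap Y_0)\le2$. The nonnegative vectors of $Y^*\cap Y_0$ then form a cone generated by two nonzero vectors, possibly equal. Let $D_1$ and $D_2$ be their supports. By (α), each $Z(F)$ is one of $D_1$, $D_2$ and $D_1\cup D_2$.

By (5), $D_1$ and $D_2$ must be disjoint and must both occur, say as $Z(F_1)$ and $Z(F_2)$. But then $Y(F_1)\cap Y(F_2)=\{0\}$, and $\dim Y^*\ge4$ after all. This proves the claim.

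The map $\lambda\mapsto(\lambda\cdot m_b)_{b\in B}$ is an isomorphism from $E$ to $Y$. Suppose that it sends $\lambda$ into $Y(F)$, and choose $x\in S\cap F$. Since $x$ vanishes on $Z(F)$, the vector $\lambda$ is orthogonal to every continuous column used by $x$, hence to $E_0$. The orthogonal complement of $E_0$ in $E$ therefore has dimension at least $\dim Y^*\ge4$. This proves (ii).

*Step 3: Proof of (iii).*

Let $L_S$ be the rational subspace parallel to the affine hull of $S_A$. Lemma 3(a) gives $R_A\subseteq L_S$, so $L\subseteq L_S$. Since $S$ meets at least two flats, $L\ne L_S$. Since $L$ has a proper subspace which is not rational, $\dim L\ge2$.

Suppose that (iii) fails. Then $\dim L=2$ and $\dim L_S=3$.

Choose a linear form on $L_S$ with kernel $L$ which maps $L_S\cap\mathbb Z^A$ onto $\mathbb Z$. Fix $x^0\in S$. On

$$\Phi=\{x\mid Mx=d,\ x_A\in x^0_A+L_S\},$$

let $\zeta(x)$ be the value of this form at $x_A-x^0_A$. The flats in $\Phi$ are exactly the level sets of $\zeta$ at integer levels.

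Let $P=\{x\in\Phi\mid x_Z\ge0\}$, and let $I$ be the interval $\zeta(P)$. Averaging contact points gives $z\in P$ which is positive on all of $Z$. Every level interior to $I$ is attained at a convex combination of $z$ and a point of $P$ in which $z$ has positive weight. That combination is positive on $Z$.

So a flat at an interior level cannot contain a contact point, for it would have $Z(F)=\emptyset$. It follows that $\mathcal F=\{F_1,F_2\}$, where the levels $k_1<k_2$ of these two flats are the endpoints of $I$.

If $k_2-k_1\ge2$, a convex combination of contact points of $F_1$ and $F_2$ is a contact point at the interior level $k_1+1$. This is impossible. Hence $k_2=k_1+1$, and $S\subseteq F_1\cup F_2$.

Two points of $S\cap F_i$ differ by a vector of $V(F_i)$. By Step 1, $V(F_i)_A$ is a line which is not rational, so it contains no nonzero integer vector. Thus $S_A$ has at most two elements, contradicting $\dim L_S=3$. Q.E.D.

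**Corollary 7:** Assume the hypotheses of Theorem 5, and any one of the following.

(a) $S$ is bounded, or the columns are rational.

(b) $q\le3$. This holds if there are at most three rows, or at most three continuous variables.

(c) There are at most three integer variables.

(d) The vector $d$ lies outside a certain countable union of affine subspaces of dimension at most $q-4$, which depends only on the columns.

Then (1) is minimal if and only if $G(d)=\pi_0$ and every column is symmetric.

*Proof:* Sufficiency is part of Theorem 5. For necessity, we check that one conclusion of Theorem 6 fails.

If $S$ is bounded, then $R=\{0\}$ by Lemma 3(a). If the columns are rational, each $C_K$ is a rational polyhedral cone, and $R_K$ is a face of it by Lemma 3(a). In both cases (i) fails. In case (b), (ii) fails, and in case (c), (iii) fails.

For (d), suppose that (ii) holds. Choose finitely many $x^i\in S$ such that $E_0$ is the intersection of the spaces $E_i=\operatorname{span}\{m_b\mid b\in B,\ x^i_b>0\}$. Then

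$$d\in\bigcap_i\Big(\sum_{a\in A}x^i_am_a+E_i\Big),$$

an affine subspace of dimension at most $q-4$. Only countably many such subspaces can be formed from the columns, and we exclude all of them. Q.E.D.

None of the numbers in (b), (c) and (d) can be improved.

**Example 8:** Take integer variables $t_1,\dots,t_4\ge0$ and continuous variables $r_1,\dots,r_4\ge0$. With $w$ as an abbreviation for $t_2-\sqrt2\,t_1$, impose the four equations

$$r_1=w+1-t_3-t_4,\qquad r_2=w+t_3+t_4,$$

$$r_3=2t_3-w,\qquad r_4=2t_4-w .$$

The first two give the row $t_3+t_4+\tfrac12r_1-\tfrac12r_2=\tfrac12$, whose Gomory mixed integer cut is

$$r_1+r_2\ge1. \tag{6}$$

On the solutions of the equations, $f=2w$. The conditions $r\ge0$ read

$$\max\{t_3+t_4-1,\,-t_3-t_4\}\le w\le2\min\{t_3,t_4\}.$$

If $t_3+t_4\le1$, they force $w=0$, and hence $t_1=t_2=0$. This gives three solutions $(t;r)$, all tight for (6):

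$$(0,0,0,0;\,1,0,0,0),\qquad(0,0,1,0;\,0,1,2,0),\qquad(0,0,0,1;\,0,1,0,2).$$

Every variable other than $t_1$ and $t_2$ is positive in one of them, so its column is symmetric.

All other solutions have $w\ge1$. For $t_3=t_4=1$, the condition is $1\le w\le2$. It has solutions with $t_1$ and $t_2$ arbitrarily large and $w$ arbitrarily close to $1$. Hence $H_{t_1}(k)=H_{t_2}(k)=2$ for all $k\ge1$.

These two columns are therefore receding, and (6) is minimal by Theorem 5. Yet for the column $m$ of $t_1$,

$$G(m)+G(d-m)=3,\qquad G(d)=1 .$$

The cut (6) even defines a facet of the closed convex hull of $S$. In the coordinates $t$, its face contains the three points above and recedes in the direction $(1,\sqrt2,0,0)$, so it has dimension $3$. The hull has dimension $4$.

This settles (b) and (c). For (d), given $q>4$, adjoin equations $r_i=d_i$ for $5\le i\le q$, with new continuous variables. Then (6) remains minimal and violates symmetry for all choices of $d_i>0$. These right-hand sides fill an open subset of an affine space of dimension $q-4$.

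Symmetry can also fail at a continuous column. If we adjoin instead the equation $r_5=t_1$, then (6) is minimal and $H_{r_5}$ is identically $2$.

We close with two examples which show the limits of Theorem 5.

**Example 9:** The infimum in 4) need not be attained. With $w=t_2-\sqrt2\,t_1-\tfrac12$, take the equations

$$r_1=w+1-t_3,\qquad r_2=w+t_3,$$

where $t\ge0$ is integer and $r\ge0$. The inequality $r_1+r_2\ge1$ is valid, and $f=2w$ never vanishes on $S$. For both $t_3=0$ and $t_3=1$, there are solutions with $t_1,t_2\ge1$ and $w$ arbitrarily small. So all columns are symmetric, and the inequality is minimal, although its hyperplane misses $\operatorname{conv}S$.

**Example 10:** Finiteness of the index set cannot be dropped. Let $\theta_1,\theta_2,\dots$ be reals which are linearly independent over the rationals. Take nonnegative integer variables $s$ and $u_k,v_k,v_k'$ for $k\ge1$, of which only finitely many may be nonzero. Impose

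$$\sum_k u_k=1,\qquad\sum_k\theta_k(v_k+v_k'-2u_k)=0,\qquad s=\sum_k k(v_k-u_k).$$

Each solution selects one $k$ with $u_k=1$, and has $(v_k,v_k',s)=(1,1,0)$ or $(2,0,k)$. All its other variables are zero.

The inequality $\sum_k\sqrt k\,(v_k-u_k)\ge0$ is valid. The solutions of the first kind are tight, so neither its right-hand side nor the coefficient of any $u_k$, $v_k$ or $v_k'$ can be improved. The coefficient of $s$ cannot be lowered either, since $\sqrt k/k\to0$.

So the inequality is minimal. But $H_s(k)=\sqrt k$, and the column of $s$ satisfies (4) while being neither symmetric nor receding.
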